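# Entropy Exponents of Nested Monotone Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, the entropy numbers of models obtained by composing unknown monotone functions and linear indices with nonnegative coefficients along any fixed acyclic graph. Each regressor enters through its own monotone link, the regressors have a density bounded away from zero and infinity on a cube, and no smoothness is assumed. The $L_r$ entropy has exponent $\max\{\alpha,r\beta\}$, where the integers $\alpha$ and $\beta$ are read off the graph. For bounded responses, the minimax rate in $L_r$ is $n^{-1/\max\{\alpha+2,\,r(\beta+1)\}}$ and least squares attains it for $r=2$, both up to logarithmic factors. The exponents of a tree of indices do not depend on the dimension. By contrast, a monotone function of the sum of two index functions that share all regressors has the same exponents as an unrestricted monotone function.

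JEL Classification: C14

Keywords: Entropy with Bracketing; Monotone Index Models; Weak Separability; Monotone Neural Networks; Minimax Rates

## 1 Introduction

Index restrictions are a standard way to avoid the curse of dimensionality. Under a bounded-density condition, Tanaka (2018) shows that the functions $F(b\cdot x)$ with bounded monotone $F$ have entropy $O(1/\delta)$, which yields the rate $n^{-1/3}$ [see also Balabdaoui et al. (2019)]. At the other extreme, the class of all bounded monotone functions of $k$ variables has $L_r$ entropy exponent $\max\{k,r(k-1)\}$, and its rates deteriorate with $k$ [Gao and Wellner (2007), Han et al. (2019), Deng and Zhang (2020)]. Many models lie in between: weakly separable technologies [Leontief (1947)], multiple index models [Chen and Samworth (2016), Gamarnik and Gaudio (2020)], and monotone neural networks [*e.g.* Mikulincer and Reichman (2022)].

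For smooth components, a general theory of composite models is available. Their rates depend on the smoothness and the number of arguments of the components [Horowitz and Mammen (2007), Baraud and Birgé (2014), Schmidt-Hieber (2020)]. That theory passes approximation errors through moduli of continuity, which monotonicity does not supply.

This paper develops the theory for monotone components. Fix any acyclic graph whose nodes are monotone functions, or monotone links of nonnegative linear indices, and let each regressor enter through its own link. For a design density bounded above and below, we determine the $L_r$ entropy and the minimax rate for every $1\le r<\infty$, up to logarithmic factors. The number of arguments of a component no longer governs the answer. What matters is how many regressors reach a node without having been merged for good. In a model with two indices that each have a regressor of their own, every shared regressor costs a full dimension. A second-order recursion of indices in $k$ regressors has $L_1$ exponent $k-1$, whereas a first-order recursion has exponent one.

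The upper bound rounds each node to conditional quantiles and then counts rank orderings, as Tanaka (2018) does for one index. The lower bound extends to general graphs an idea of Rosenbloom (1997), who computed Boolean slice functions from two linear forms with opposite fine parts. The reduction of least squares to level sets follows Han (2021).

Section 2 introduces the models and their exponents. Section 3 proves the entropy bounds, and also treats fully connected networks and coefficients of arbitrary sign. Section 4 derives rates of convergence, and Section 5 concludes.

## 2 Definitions

Let $\mathcal X=[0,1]^k$ with $k\ge2$, and let $\mu$ be Lebesgue measure. Throughout, $P$ has a density between $1/\bar p$ and $\bar p$ on $\mathcal X$, and $\|g\|_{P,r}=(\int|g|^r dP)^{1/r}$ for $1\le r<\infty$. Write $\mathcal F$ for the nondecreasing functions from $\mathbb R$ to $[0,1]$. A multivariate function is nondecreasing if it is so in each argument. Constants in $\lesssim$ and $\asymp$ may depend on the graph, $\bar p$, $r$ and the constants in the noise assumptions, but not on $\delta$, $n$, the grid size or the unknown functions.

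**Definition 2.1** An *architecture* is a finite directed acyclic graph without multiple edges, with node set $V$, sources $1,\dots,k$ (the *inputs*), and a single sink $o$. Every node other than an input is marked as an *index node* or a *free node*. With $\mathrm{pa}(v)$ denoting the parents of $v$, set

$$
z_v=\begin{cases}F_v(x_v)&\text{for an input},\\ F_v\big(\sum_{u\in \mathrm{pa}(v)}b_{uv}z_u\big)&\text{for an index node},\\ g_v(z_{\mathrm{pa}(v)})&\text{for a free node}.\end{cases}\tag{2.1}
$$

Here $F_v\in\mathcal F$, $b_{uv}\ge0$, and $g_v$ is nondecreasing with values in $[0,1]$. The *nested index class* $\Theta$ consists of all resulting functions $\theta(x)=z_o$. Its $\{0,1\}$-valued members form the class $\Theta^0$.

If $\theta\in\Theta$ and $F\in\mathcal F$, then $F\circ\theta\in\Theta$. In particular, $\mathbb I\{\theta>t\}\in\Theta^0$.

**Definition 2.2** A node $d$ *screens* $u$ if every directed path from $u$ to $o$ contains $d$. The case $d=u$ is included. (In graph theory, $d$ is called a post-dominator of $u$.) A set $A\subset V$ is *ancestral* if it contains the parents of all its members. For $u\in A$, let $\pi_A(u)$ be the last node of $A$ that screens $u$, and put

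$$\rho(A)=\big|\{\pi_A(i): i\in A\text{ is an input}\}\big|.$$

Thus $\rho(A)$ counts the inputs in $A$, identifying those that have a common screen in $A$.

Let $O_v=\mathrm{pa}(v)$ if $v$ is free, and $O_v=\{v\}$ otherwise. Let $A_v$ be the smallest ancestral set containing $O_v$. The *exponents* of the architecture are

$$
\alpha=\max_v\rho(A_v),\qquad \beta=\max_v\big[\rho(A_v)-\mathbb I\{A_v\text{ contains all inputs}\}\big].\tag{2.2}
$$

Clearly $\beta\in\{\alpha-1,\alpha\}$. Taking $v$ to be an input shows that $\beta\ge1$.

**Definition 2.3** The entropy $\mathcal H(\delta,\mathcal G,\|\cdot\|)$ is the logarithm of the least number of $\delta$-balls covering $\mathcal G$. The entropy with bracketing $\mathcal H_{[]}(\delta,\mathcal G,\|\cdot\|)$ uses instead the sets $[\ell,u]=\{g:\ell\le g\le u\}$ with $\|u-\ell\|<\delta$.

**Example 2.4**

(a) A single free node gives all nondecreasing functions from $\mathcal X$ to $[0,1]$. Here $(\alpha,\beta)=(k,k-1)$.

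(b) In a *tree*, every node except $o$ has one child, so every node screens its ancestors. A tree of index nodes therefore has $\alpha=\beta=1$. An instance is $F(F_1(x_1)+\dots+F_k(x_k))$.

(c) Consider $F(c_aF_a(a\cdot z)+c_bF_b(b\cdot z))$ with $z_i=F_i(x_i)$. If both indices use all regressors, then $(\alpha,\beta)=(k,k-1)$. If they share $m$ regressors and each also has at least one of its own, then $\alpha=\beta=m+1$.

(d) Let $s_1,\dots,s_k=o$ be index nodes, where the parents of $s_t$ are the input $t$ and the nodes $s_{t-1},s_{t-2}$ that exist. Only $s_t$ and $o$ screen $s_t$, so $\alpha=\beta=k-1$. Without the second lag, the graph is a tree.

## 3 Theorems

Call $u\in A$ a *root* of $A$ if $\pi_A(u)=u$. Let $S(v)$ be the set of nodes screened by $v$, and $D(v)$ the set of inputs in $S(v)$. Let $B(v)$ be the set of nodes outside $S(v)$ that have a child in $S(v)$.

**Lemma 3.1** Let $A$ be ancestral.

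(a) If $d\in A$ screens $u$, then $\pi_A(u)=\pi_A(d)$. Hence $\rho(A)$ is the number of roots $v$ with $D(v)\ne\emptyset$, and $\rho(A_v\cup\{v\})\le\rho(A_v)$ for every $v$.

(b) A node $u\in A\setminus\{o\}$ fails to be a root if and only if all its children lie in $A$ and have the same image under $\pi_A$. That image is then $\pi_A(u)$. In particular, the members of $O_v$ are roots of $A_v$.

(c) If $v$ is a root of $A$, so is every member of $B(v)$.

(d) If $u\notin S(v)$ is not a descendant of $v$, there is no path from $D(v)$ to $u$.

(Proof) (a) Screening is transitive. Conversely, suppose that $d$ and a later node $d'$ both screen $u$. A path from $u$ to $d$ avoids $d'$, so every continuation from $d$ to $o$ contains $d'$. The screens of $d$ are therefore the screens of $u$ from $d$ onward.

(b) A node $d\ne u$ screens $u$ if and only if it screens every child of $u$. Now apply (a).

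(c) A node $u\in B(v)$ lies in $A$ and has a child with image $v$. If $u$ were not a root, (b) would give $\pi_A(u)=v$, contrary to $u\notin S(v)$.

(d) Such a path would avoid $v$, and it could be continued to $o$ avoiding $v$. ■

**Theorem 3.2** For every architecture and $0<\delta\le1$,

$$
\mathcal H_{[]}(\delta,\Theta,\|\cdot\|_{P,1})\lesssim\delta^{-\alpha}\log\frac2\delta,\qquad \mathcal H_{[]}(\delta,\Theta^0,\|\cdot\|_{P,1})\lesssim\delta^{-\beta}\log\frac2\delta .\tag{3.1}
$$

The brackets can be chosen with values in $[0,1]$ and $\{0,1\}$, respectively.

(Proof) It suffices to treat $P=\mu$. Fix an integer $N\ge2$ and put $\xi_i=\min\{\lfloor Nx_i\rfloor,N-1\}$. Then $\xi$ is uniform on $\Xi=\{0,\dots,N-1\}^k$. For each $\theta$ we construct $\ell\le\theta$ with $\int(\theta-\ell)\,d\mu\lesssim1/N$, and we count the possible $\ell$. Upper functions are obtained by making every rounding upward. Taking $N\asymp1/\delta$ then gives the brackets.

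*Step 1: Rounding.* For a law $\nu$ on $[0,1]$, let $T_\nu$ consist of $0$, $1$ and the lower $j/N$-quantiles of $\nu$, $1\le j<N$. Let $R_\nu(z)$ be the largest point of $T_\nu$ not exceeding $z$. Each open interval between consecutive points of $T_\nu$ has mass at most $1/N$. Summing the increments of a nondecreasing $H:[0,1]\to[0,1]$ over these intervals gives

$$\int[H(z)-H(R_\nu(z))]\,d\nu(z)\le1/N.\tag{3.2}$$

A point mass is not moved by its own rounding.

Order the nodes so that parents precede children. Define functions $\tilde z_v$ and $\bar z_v$ on $\Xi$ recursively. For an input, $\tilde z_i=F_i(\xi_i/N)$. For any other node, $\tilde z_v$ is given by (2.1) evaluated at $\bar z_{\mathrm{pa}(v)}$. Then set

$$\bar z_v=R_{\nu_v}(\tilde z_v),\qquad \nu_v=\text{the conditional law of }\tilde z_v\text{ given }(\xi_i)_{i\notin D(v)}.$$

By induction, $\bar z_v$ depends on $\xi_i$ only if there is a path from $i$ to $v$.

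Let $\theta^{(j)}$ be the output when the first $j$ nodes take the values $\bar z$ and the others follow (2.1) at $x=\xi/N$. Then $\theta^{(0)}=\theta(\xi/N)\le\theta$, and telescoping along each coordinate gives $\int(\theta-\theta^{(0)})\,d\mu\le k/N$.

If $v$ is the $j$th node, then $\theta^{(j-1)}=H(\tilde z_v)$ and $\theta^{(j)}=H(\bar z_v)$ for a nondecreasing function $H$. This function depends on $\xi$ only through the inputs after $v$, and through $\bar z_u$ for nodes $u$ before $v$ that have a child after $v$. Such a node $u$ is not screened by $v$. By Lemma 3.1(d), $H$ does not depend on $\xi_{D(v)}$, so (3.2) applies conditionally. Consequently, for every $j$,

$$\theta^{(j)}\le\theta,\qquad\int(\theta-\theta^{(j)})\,d\mu\le(k+|V|)/N.\tag{3.3}$$

*Step 2: The number of values.* We show by induction that $\nu_v$ is a function of $\bar z_{B(v)}$. If $w\in S(v)\setminus\{v\}$, then $\mathrm{pa}(w)$ and $B(w)$ precede $w$ and lie in $S(v)\cup B(v)$. Going through $S(v)$ in order shows that $\tilde z_v$ is a function of $\xi_{D(v)}$ and $\bar z_{B(v)}$. By Lemma 3.1(d), $\bar z_{B(v)}$ does not depend on $\xi_{D(v)}$. The claim follows from the independence of the $\xi_i$.

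Given $\bar z_{B(v)}$, therefore, $\bar z_v$ takes at most $N+1$ values. If $D(v)=\emptyset$, no rounding occurs in $S(v)$, and $\bar z_v$ is a nondecreasing function of $\bar z_{B(v)}$. Lemma 3.1(c) now gives the following.

$(*)$ List the roots of an ancestral set in order. If an initial segment of the list contains $m$ roots $v$ with $D(v)\ne\emptyset$, then $\bar z$ takes at most $(N+1)^m$ joint values on that segment.

*Step 3: Counting.* The *pattern* of $v$ is the partition of $\Xi$ into level sets of $\bar z_v$. Put $M=(N+1)^\alpha$. By $(*)$, applied to $A_v$ and $A_v\cup\{v\}$, each of the vectors $\bar z_{O_v}$ and $(\bar z_{B(v)},\bar z_v)$ takes at most $M$ values.

Let $\iota_v=\sum_u b_{uv}\bar z_u$ for an index node, and $\iota_v=\tilde z_v$ otherwise. Once the earlier patterns are fixed, $\iota_v$ lies in a known linear space of dimension at most $|V|M$. Indeed, for an index node each parent has at most $M$ level sets. For a free node the parents have at most $M$ joint level sets. For an input, $\iota_v$ is a function of $\xi_v$.

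The maximal number $s(m,d)$ of sign vectors of $m$ linear forms on $\mathbb R^d$ satisfies $s(m,d)\le s(m-1,d)+2s(m-1,d-1)$, so $s(m,d)\le(2m+1)^d$. Hence $\iota_v$ induces at most $(2N^{2k}+1)^{|V|M}$ rank orderings of $\Xi$, ties included.

On each level set of $\bar z_{B(v)}$, the function $\bar z_v$ is nondecreasing in $\iota_v$. Given the ordering, each level set of $(\bar z_{B(v)},\bar z_v)$ is thus specified by two points of $\Xi$, its lowest and its highest. The pattern of $v$ is obtained by grouping these sets, which leaves at most $N^{2kM}M^M$ possibilities.

The logarithm of the number of systems of patterns is therefore $\lesssim M\log N$. Finally, $\bar z_o$ takes at most $N+1$ values. Rounding them down to multiples of $1/N$ defines $\ell$ and multiplies the count by at most $(N+1)^{N+1}$. This proves the first bound.

*Step 4: Level sets.* Let $\theta\in\Theta^0$. After composing with $\mathbb I\{\cdot>1/2\}$, we may assume that the function at $o$ takes only the values $0$ and $1$.

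Choose a node $v$ that is reached from all inputs while none of its proper ancestors is. Order the nodes so that these ancestors come first, followed by $v$. Each proper ancestor $u$ has $\rho(A_u)\le\beta$, so Step 3 applies to it with $M=(N+1)^\beta$. If $v$ is an index node, the count of the orderings of $\iota_v$ also holds with this $M$, because it involves only the parents.

Let $A$ consist of the proper ancestors of $v$, together with $v$ if $v$ is an index node with $D(v)\neq\emptyset$. In every case $\rho(A)=\rho(A_v)\le\beta+1$. Take $\ell=\theta^{(|A|)}$, which is $\{0,1\}$-valued and satisfies (3.3). The set $A$ contains all inputs, and a node of $A$ with a child outside $A$ is a root. Thus $\ell$ is a nondecreasing function of the values $\bar z$ at the roots of $A$.

Let $w$ be the last root with $D(w)\ne\emptyset$. By $(*)$, the roots before $w$ have at most $M$ joint level sets. On each of these sets, $\bar z_w$ is nondecreasing in $\iota_w$. By Step 2, so are the values at the later roots, and hence so is $\ell$. Therefore $\ell$ is determined by the patterns of the proper ancestors of $v$, the ordering of $\iota_w$, and one cut point in each of at most $M$ sets. The logarithm of the number of choices is $\lesssim N^\beta\log N$. ■

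The next theorem shows that the regressors counted by $\rho(A_v)$ can interact in an arbitrary way.

**Theorem 3.3** Fix a node $v$. Let $I$ be a set of $\rho(A_v)$ inputs in $A_v$ with distinct images under $\pi_{A_v}$. Let $J$ be either $I$, or $I$ together with one input outside $A_v$. For every $N$, every $\sigma:\{0,\dots,N-1\}^I\to\{0,1\}$ and every $F\in\mathcal F$, the class $\Theta$ contains

$$x\mapsto F\Big(\sum_{i\in J}\xi_i+\sigma(\xi_I)\Big).\tag{3.4}$$

(Proof) Write $A=A_v$ and $O=O_v$. We use weights $b_{uw}>0$ on all edges, with $\sum_w b_{uw}=1$ for $u\ne o$. They are the transition probabilities of a Markov chain that ends at $o$. We also use real numbers $\lambda_u$ that vanish outside $O$, and define

$$h_u=\lambda_u+\sum_w b_{uw}h_w .$$

Note that $h_u=0$ outside $A$. Working backward from $o$, we choose $b$ and $\lambda$ so that $h_u=h_{\pi_A(u)}$ on $A$, and so that the values of $h$ at the roots are linearly independent over $\mathbb Q$. There are three cases for $u\in A$.

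- If $u$ is not a root, then $\lambda_u=0$, and Lemma 3.1(b) gives $h_u=h_{\pi_A(u)}$ for any weights.
- If $u\in O$, choose $\lambda_u$ so that $h_u$ lies outside the rational span of the values already chosen.
- If $u\notin O$ is a root, it has a child in $A$. By Lemma 3.1(b), it also has a child outside $A$, or two children with different images. The values of $h$ at its children are thus not all equal. As the weights vary, $h_u$ fills an open interval, and it can again be placed outside that countable span.

Now run the network linearly. Put $\zeta_i=\xi_i$ for $i\in J$, $\zeta_i=0$ for the other inputs, and $\zeta_w=\sum_u b_{uw}\zeta_u$ elsewhere. The coefficient of $\xi_i$ in $\zeta_w$ is the probability that the chain started at $i$ visits $w$. Hence

$$\zeta_o=\sum_{i\in J}\xi_i,\qquad \sum_{u\in O}\lambda_u\zeta_u=\sum_{i\in I}h_i\xi_i .$$

The vector $\zeta_O$ depends only on $\xi_I$, and by rational independence it determines $\xi_I$.

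The value $\zeta_v$ is strictly increasing in each coordinate of $\zeta_O$. For small $\eta\in(0,1)$, the map $\zeta_O\mapsto\zeta_v+\eta\sigma(\xi_I)$ is therefore nondecreasing on its finite domain. Extend it to a nondecreasing function and use it at $v$, as the link or as the free function. The chain started at $v$ surely visits $o$, so the output becomes $\sum_{i\in J}\xi_i+\eta\sigma(\xi_I)$. Composing with $t\mapsto F(\lceil t\rceil)$ gives (3.4). All intermediate values lie in $[0,kN]$, so dividing them by $kN$ puts the network in the form (2.1). ■

**Theorem 3.4** For every architecture and $1\le r<\infty$, put $\gamma=\max\{\alpha,r\beta\}$. There is a constant $C$ such that, for all small $\delta>0$,

$$\delta^{-\gamma}\lesssim\mathcal H(\delta,\Theta,\|\cdot\|_{P,r})\le\mathcal H_{[]}(\delta,\Theta,\|\cdot\|_{P,r})\lesssim\delta^{-\gamma}\log^C(1/\delta).$$

(Proof) Theorem 3.3 provides two families in $\Theta$ with values in $[1/4,3/4]$. Each consists of a fixed function raised by an amount $a$ on an arbitrary subcollection of $m$ disjoint cells. The cells have equal volumes, with total $s$, and

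$$
\text{(I)}\quad a\asymp\frac1N,\ \ m=N^\alpha,\ \ s=1;\qquad\quad \text{(II)}\quad a=\frac12,\ \ m\asymp N^\beta,\ \ s\asymp\frac1N.\tag{3.5}
$$

For (I), take $v$ attaining $\alpha$, $J=I$, and $F(t)=1/4+t/(2kN)$ on $[0,kN]$. For (II), take $v$ attaining $\beta$ and $J$ with $\beta+1$ elements. The sum $\sum_{i\in J}\xi_i$ takes some value $t_0$ on between $N^\beta/k$ and $N^\beta$ of the $N^{\beta+1}$ cells, and $\xi_I$ distinguishes these cells. Take $F(t)=1/4+\mathbb I\{t>t_0\}/2$.

For $m\ge8$, there are at least $2^{m/8}$ points of $\{0,1\}^m$ at mutual Hamming distance at least $m/8$ [Tsybakov (2009), Lemma 2.9]. The corresponding functions are at mutual distance $\gtrsim as^{1/r}$. Families (I) and (II) give the lower bounds $\delta^{-\alpha}$ and $\delta^{-r\beta}$.

If $\beta=\alpha$, the upper bound follows from (3.1) and $\|u-\ell\|_{P,r}^r\le\|u-\ell\|_{P,1}$. Suppose that $\beta=\alpha-1$. Put $L=\lceil\log_2(1/\delta)\rceil$ and $\eta_j=\delta^r2^{j(r-1)}$ for $1\le j\le L$. For each multiple $t$ of $2^{-j}$ in $[0,1)$, take a $\{0,1\}$-valued bracket $[\ell_{jt},u_{jt}]$ of $L_1$ size $\eta_j$ containing $\mathbb I\{\theta>t\}$. Define

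$$\ell=\max_{j,t}\,t\,\ell_{jt},\qquad u=\min_{j,t}\,\max\{t,u_{jt}\}.$$

Then $\ell\le\theta\le u$, and $u-\ell\le2^{-j}$ wherever $\ell_{jt}=u_{jt}$ for all $t$. Hence

$$\|u-\ell\|_{P,r}^r\le2^{-Lr}+\sum_{j=1}^L2^{-(j-1)r}2^j\eta_j\le(1+2^rL)\delta^r .$$

By (3.1), the logarithm of the number of these brackets is $\lesssim L\sum_j2^j\eta_j^{-\beta}$. The summands are geometric in $j$, and the first and last are of orders $\delta^{-r\beta}$ and $\delta^{-\beta-1}$. The total is $\lesssim L^2\delta^{-\gamma}$. Rescaling $\delta$ completes the proof. ■

The first layer of a standard monotone network consists of ordinary linear index functions $F(b\cdot x)$. The next theorem covers this case.

**Theorem 3.5** Let $d\ge2$, $w_d=1$ and $m=\min\{k,w_1\}\ge2$. Consider the class of outputs of the fully connected network

$$z^{(0)}=x,\qquad z^{(l)}_q=F_{lq}(b_{lq}\cdot z^{(l-1)})\qquad(1\le q\le w_l,\ 1\le l\le d),$$

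with $F_{lq}\in\mathcal F$ and $b_{lq}\ge0$. Put $(\alpha,\beta)=(1,1)$ if $w_2=1$, and $(\alpha,\beta)=(m,m-1)$ if $w_2\ge2$. Then the class satisfies (3.1) and contains the families (3.5), so Theorem 3.4 holds for it.

(Proof) Let $m$ units of the first layer each read a different regressor. The class then contains the additive model of Example 2.4(b) in $m$ regressors and, if $w_2\ge2$, the fully shared model of Example 2.4(c). This gives (3.5). If $w_2\ge2$ and $k\le w_1$, then (3.1) follows from Example 2.4(a).

In the remaining cases, rescale each $b_{1q}$ so that its coordinates sum to one. Approximate it within $1/N$ in $\ell_1$ by a point $b_q'$ from a net of the simplex of size polynomial in $N$, and put $\chi_q=\lfloor Nb_q'\cdot x\rfloor$. Replacing $b_{1q}\cdot x$ by $(\chi_q-1)/N$ and by $(\chi_q+2)/N$ gives functions $\ell$ and $u$ with

$$\theta(x-3\mathbf 1/N)\le\ell(x)\le\theta(x)\le u(x)\le\theta(x+3\mathbf 1/N).$$

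Here $\theta$ is defined on all of $\mathbb R^k$ by the network. Comparing the two translated cubes gives $\int(u-\ell)\,d\mu\le6k/N$. Round $\ell$ down and $u$ up to multiples of $1/N$.

Both functions are nondecreasing in $\chi\in\{0,\dots,N\}^{w_1}$. The logarithm of their number is $\lesssim N^{w_1}\log N$, and it is $\lesssim N^{w_1-1}\log N$ in the $\{0,1\}$-valued case. If $w_2=1$, they are nondecreasing functions of an additive function of $\chi$. Additive functions form a space of dimension at most $w_1(N+1)$, so the count of orderings in Step 3 gives $\lesssim N\log N$. ■

The sign restriction on the coefficients cannot be dropped, except on trees.

**Theorem 3.6** Consider an architecture without free nodes, and allow all $b_{uv}\in\mathbb R$. If the graph is a tree, Theorem 3.4 holds with $\alpha=\beta=1$. Otherwise the entropy is infinite for all small $\delta$.

(Proof) On a tree, replace $z_u$ by $1-z_u$ whenever the path from $u$ to $o$ has an odd number of negative coefficients, and reflect the corresponding regressors. This makes all coefficients nonnegative and keeps all links nondecreasing. The class therefore lies between $\Theta$ and the union of its $2^k$ reflections.

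If some node $u$ has two children, there are two internally disjoint paths from $u$ to a node $w$, and one of them has an interior node. Pass a regressor $x_i$ unchanged to $u$, apply $F$ at that interior node, subtract the two paths at $w$, and pass the sign on to $o$. Set all unused coefficients to zero. This yields $\mathbb I\{F(x_i)>x_i\}$. With $F(x_i)=(\xi_i+\sigma(\xi_i))/N$, it equals $\sigma(\xi_i)$ almost everywhere. The class thus contains every binary digit of $x_i$, and these are at mutual $L_1(\mu)$ distance $1/2$. ■

## 4 Applications

### 4.1 Notations

Let $\Theta$ be a nested index class or a class from Theorem 3.5, with exponents $\alpha$ and $\beta$. We observe $n\ge2$ independent copies of $(y,x)$, where

$$y=\theta_0(x)+\epsilon,\qquad\theta_0\in\Theta,\qquad x\sim P.$$

Sample and population means of a function $f$ are written $\mathbb P_nf$ and $Pf$. Expectations are outer expectations where necessary.

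We use two standard inequalities. First, let $f$ range over at most $e^H$ functions, $H\ge1$, with $|f|\lesssim1$ and $Pf^2\lesssim\eta$. Then [van der Vaart (1998), Lemma 19.33]

$$E\max_f|(\mathbb P_n-P)f|\lesssim\sqrt{\eta H/n}+H/n.\tag{4.1}$$

Second, suppose that $M\ge2$ parameters are at mutual distance at least $2d$, and that the Kullback–Leibler divergences between their sample laws are at most $\kappa$. By Fano's inequality, every estimator errs by at least $d$ with probability at least $1-(\kappa+\log2)/\log M$ under one of them.

### 4.2 Minimax Rates

**Theorem 4.1** Put $\psi_{n,r}=n^{-r/(\alpha+2)}+n^{-1/(\beta+1)}$.

(i) Suppose that $|y|$ is bounded by a constant and $E(\epsilon|x)=0$. There is an estimator $\hat\theta_n$, not depending on $P$ or $r$, such that for every $1\le r<\infty$,

$$\sup_{\theta_0\in\Theta}E\|\hat\theta_n-\theta_0\|_{P,r}^r\lesssim\psi_{n,r}\log^2n.$$

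(ii) Suppose that $y$ is binary with mean $\theta_0(x)$, or that $\epsilon$ is standard normal and independent of $x$. For large $n$, every estimator satisfies $\sup_{\theta_0\in\Theta}E\|\hat\theta_n-\theta_0\|^r_{P,r}\gtrsim\psi_{n,r}$.

(Proof) For (ii), use the separated subfamilies of (3.5). Their divergences are $\lesssim na^2s$. Choose $N$ as a large multiple of $n^{1/(\alpha+2)}$ for (I) and of $n^{1/(\beta+1)}$ for (II). The divergences are then at most $m/100$, and Fano's inequality bounds the risk below by a multiple of $a^rs$. This gives the two terms of $\psi_{n,r}$.

For (i), we use a minimum distance estimator in the manner of Yatracos (1985) at each tolerance $t$, and combine the tolerances in the manner of Lepskii (1991). Let $t_*=n^{-1/(\alpha+2)}$, let $t$ range over the powers of $1/2$ in $[t_*,1]$, and put

$$\eta_t=(nt^{1+\alpha-\beta})^{-1/(\beta+1)}\le t .$$

There is a finite set $\mathcal N_t$ of $[0,1]$-valued functions with

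$$\log|\mathcal N_t|\lesssim t^{\beta-\alpha}\eta_t^{-\beta}\log n=nt\eta_t\log n,$$

such that every $\theta_0$ has some $g_0\in\mathcal N_t$ with $\int(|\theta_0-g_0|-t)_+\,d\mu\le\eta_t$. If $\beta=\alpha$, this is the first bound in (3.1). If $\beta=\alpha-1$, use the second bound to approximate each indicator in $t\sum_{0\le j<1/t}\mathbb I\{\theta_0>jt\}$ within $\eta_t$.

Let $s$ range over the functions $\mathrm{sign}(g-g')\,\mathbb I\{|g-g'|>6t\}$ with $g,g'\in\mathcal N_t$. Define

$$f_{g,s}=(y-g)s-2t|s|,\qquad T(g)=\max_s\mathbb P_nf_{g,s},$$

and let $\hat g_t$ minimize $T$ over $\mathcal N_t$. Put

$$\Delta=\max_{g,s}\big(|(\mathbb P_n-P)f_{g,s}|-tP|s|\big)_+ .$$

Since $|f_{g,s}|\lesssim|s|$, Bernstein's inequality gives $\Pr(\Delta>\tau)\le2|\mathcal N_t|^3e^{-cnt\tau}$ for all $\tau>0$ and some $c>0$. Thus $E\Delta\lesssim\eta_t\log n$.

We have $Pf_{g_0,s}\le\bar p\eta_t-tP|s|$, so $T(\hat g_t)\le T(g_0)\le\bar p\eta_t+\Delta$. For the function $s$ built from the pair $(g_0,\hat g_t)$,

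$$f_{\hat g_t,s}+f_{g_0,-s}=(|g_0-\hat g_t|-4t)|s|.$$

It follows that $P(|g_0-\hat g_t|-6t)_+\le2T(g_0)+2\Delta$, and hence $P(|\hat g_t-\theta_0|-7t)_+\le3\bar p\eta_t+4\Delta$. Therefore

$$E\,P\{|\hat g_t-\theta_0|>8t\}\lesssim t^{-1}\eta_t\log n.\tag{4.2}$$

At each $x$, intersect the intervals $[\hat g_t(x)-8t,\hat g_t(x)+8t]$ for $t=1,1/2,\dots$ for as long as the intersection is nonempty. Let $\hat\theta_n(x)$ be the midpoint of the last such intersection. If all intervals down to tolerance $t$ contain $\theta_0(x)$, then $|\hat\theta_n(x)-\theta_0(x)|\le16t$. The first interval always contains it. By (4.2),

$$E\|\hat\theta_n-\theta_0\|_{P,r}^r\lesssim t_*^r+\log n\sum_t t^{r-1}\eta_t .$$

The summand is a power of $t$, equal to $t_*^r$ at $t=t_*$ and to $n^{-1/(\beta+1)}$ at $t=1$. There are $O(\log n)$ terms, which proves (i). ■

### 4.3 Least Squares and Least Absolute Deviations

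Let $\hat\theta_n^{LS}$ and $\hat\theta_n^{LAD}$ minimize $\mathbb P_n(y-\theta)^2$ and $\mathbb P_n|y-\theta|$ over $\Theta$, to within $1/n$. By Theorem 3.4, the $L_2$ entropy integral of $\Theta$ diverges. Both estimators nevertheless attain the minimax rate in $L_2$ up to a logarithmic factor.

**Theorem 4.2** For $\hat\theta_n^{LS}$, assume that $|y|$ is bounded by a constant and $E(\epsilon|x)=0$. For $\hat\theta_n^{LAD}$, assume that $\epsilon$ has conditional median zero and a conditional density at least $c_0>0$ on $[-a_0,a_0]$, where $0<a_0\le1$. In either case,

$$\sup_{\theta_0\in\Theta}E\|\hat\theta_n-\theta_0\|_{P,2}^2\lesssim n^{-1/(\beta+1)}\log^2n .$$

(Proof) Apart from a term not involving $\theta$, each loss equals

$$f_\theta=\int_0^1\phi_t(y)\,\mathbb I\{\theta(x)>t\}\,dt,$$

with $\phi_t(y)=2(t-y)$ for LS and $\phi_t(y)=2\,\mathbb I\{y\le t\}-1$ for LAD. In both cases $|\phi_t|\le K$ for a constant $K$. The excess risk $P(f_\theta-f_{\theta_0})$ equals $\|\theta-\theta_0\|_{P,2}^2$ for LS, and is at least $c_0a_0\|\theta-\theta_0\|^2_{P,2}$ for LAD. Therefore

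$$\|\hat\theta_n-\theta_0\|_{P,2}^2\lesssim\frac1n+\int_0^1\sup_{g\in\Theta^0}|(\mathbb P_n-P)\phi_tg|\,dt .$$

Choose $L$ with $2^{-L}\asymp n^{-1/(\beta+1)}$. For $g\in\Theta^0$ and $1\le j\le L$, take a bracket $[\ell_j,u_j]$ of $L_1$ size $2^{-j}$ from (3.1), and put $\ell_0=0$. Then

$$|(\mathbb P_n-P)\phi_tg|\le\sum_{j=1}^L|(\mathbb P_n-P)\phi_t(\ell_j-\ell_{j-1})|+K|(\mathbb P_n-P)(u_L-\ell_L)|+2K2^{-L}.$$

Apply (4.1) to the terms at level $j$, with $\eta=2^{-j}$ and $H\asymp2^{j\beta}\log n$. Since $\beta\ge1$, each expected maximum is $\lesssim2^{-L}\log n$. Summing over $j$ and integrating over $t$ completes the proof. ■

**Example 2.4 (Cont.)** Under the assumptions of Theorem 4.1, the minimax rates are as follows, up to logarithmic factors. The first row recovers the known rates for multivariate isotonic regression.

| Model | $(\alpha,\beta)$ | $L_1$ rate | $L_2$ rate |
|---|---|---|---|
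| All monotone functions | $(k,k-1)$ | $n^{-1/(k+2)}$ | $n^{-1/(2k)}$ |
| Any tree of index nodes | $(1,1)$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Two indices sharing $m$ regressors, each also with its own | $(m+1,m+1)$ | $n^{-1/(m+3)}$ | $n^{-1/(2m+4)}$ |
| Two indices sharing all regressors | $(k,k-1)$ | $n^{-1/(k+2)}$ | $n^{-1/(2k)}$ |
| Second-order recursion | $(k-1,k-1)$ | $n^{-1/(k+1)}$ | $n^{-1/(2k)}$ |

## 5 Conclusions

For a fixed nested monotone index model with a design density bounded above and below, two integers computed from the graph determine all $L_r$ entropy exponents and minimax exponents with $r<\infty$. The LS and LAD estimators attain the $L_2$ exponent under the noise conditions of Theorem 4.2.

The results also separate the roles of smoothness and structure. With bounded coefficients and links of bounded slope, every architecture of index nodes has entropy $O(1/\delta)$, as uniform approximation of the links shows. With monotonicity alone, the dimension is reduced only when regressors are merged at a node that screens them, which is an exclusion restriction.

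Two questions remain open. One is the exact power of the logarithms. The other is the exponent of general sparse networks in which raw regressors enter several indices without first passing through a link.
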